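\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^*}
\newcommand{\hth}{\hat\theta}
\newcommand{\bth}{\bar\theta}
\newcommand{\eps}{\epsilon}

\title{Exact Learning Curves of Active Learning\\ for High-Dimensional Multi-Index Models}
\author{Claude}
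\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An active learner chooses which examples of an unlabelled pool to have labelled. For regular likelihood models of fixed dimension, its best error is governed by a Fisher information ratio. That theory needs a convex loss, a nonsingular Fisher matrix, and far more labels than parameters.

We determine the optimal error over all sequential algorithms when the pool is Gaussian and the number of labels is proportional to the dimension. The label may depend in any smooth way on finitely many linear scores, and the prior may be sparse or discrete. This covers multi-class logistic regression, conditional random fields, mixtures of experts and neural networks of fixed width. The optimal error is the value of a dimension-free variational problem over matrices. It is approached by algorithms that look only at the current scores of each example.

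For generalized linear models with a Gaussian prior, $k+1$ rounds and a fraction $O(1/k)$ of extra labels match every sequential algorithm, and the Fisher information ratio reappears as the budget grows. For general models, which may be non-convex and non-identifiable, the result holds given an arbitrarily weak warm start.
\end{abstract}

\section{Introduction}

Consider a pool of $n$ unlabelled examples in $\R^d$, a family of models $p(y\mid x,\theta)$, and a budget of $m$ labels. We would like to know the smallest error that any querying strategy can reach, what an optimal strategy looks like, and how much interaction it needs.

Chaudhuri, Kakade, Netrapalli and Sanghavi~\cite{CKNS15} answered these questions for maximum likelihood estimation as $m\to\infty$. Their framework goes well beyond binary classification and includes multi-class models and conditional random fields. They query in two rounds, and choose the second round by a semidefinite program that minimizes a Fisher information ratio. The first round must already determine the Fisher matrices accurately. They ask whether the semidefinite program can be avoided, whether repeated queries of one example can be avoided, and how to spend the early labels when the Fisher matrix is badly conditioned.

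When $m$ is comparable to $d$, no accurate pilot estimate is ever available. The value of a label then depends on how much is known when it is chosen, and also on how much will be known at the end. For a non-convex likelihood the error can even drop discontinuously as labels accumulate.

We solve the problem in this regime, for Gaussian pools and the Bayes risk. The label depends on $K$ linear scores, and each example is labelled at most once. We obtain three results.
\begin{itemize}
\item The optimal error is the value of an optimization problem over decreasing sequences of $K\times K$ matrices. The lower bound holds for every sequential algorithm.
\item An optimal algorithm needs only the $K$ estimated scores of each candidate. Leverage, diversity and the full Fisher matrix give no further gain.
\item A number of rounds independent of $d$ suffices, and the cost of using only $k$ rounds is $O(1/k)$.
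\end{itemize}
All three follow from a variational formula for the information collected by an \emph{arbitrary} adaptive algorithm. The formula needs no convexity of the likelihood or of the prior.

\subsection{Related Work}

The Fisher information ratio was proposed for active learning in~\cite{ZO00}, analyzed in~\cite{CKNS15}, and applied to neural networks in~\cite{AGKK21}. For logistic regression on arbitrary pools, \cite{ZPN25} compete with the optimal sequential algorithm, but lose polynomial factors. We assume a Gaussian pool and obtain the exact limit.

In the proportional regime, \cite{SOS92} analyzed query by committee with the replica method. For the perceptron, \cite{CSZ19} used the same non-rigorous method to bound what any subset of a pool can achieve. Selection by a given surrogate model is studied in~\cite{SGSGM22,KMT24}. Cui and Lu~\cite{CL26} rigorously analyze a two-stage procedure for binary classification. Cui, Mignacco and Mori~\cite{CMM26} optimize margin schedules numerically for an online gradient learner, and discuss myopic rules for two-layer networks. None of these works proves a formula for the optimum over all adaptive algorithms.

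For passive learning, the exact error is known for linear models~\cite{RP19} and single-index models~\cite{BKMMZ19}. For multi-index models it was obtained in~\cite{AMBKMZ18} under an additional technical hypothesis. The passive formula is a special case of ours.

Our proof builds on several known ideas. Adding one observation at a time is the approach of~\cite{RP19}. Weak side information as a way to decorrelate a posterior goes back at least to~\cite{M08}. The Hamilton--Jacobi view of inference is due to Mourrat~\cite{M20}. Our interpolation paths resemble those of~\cite{BM19}, and the argument that the gradient is constant along them adapts one of Dafermos~\cite{D77}. Two difficulties remain. First, adaptively chosen examples are dependent, and the information they carry need not concentrate. Second, our equation has a time-dependent, non-convex nonlinearity, so the convex selection principle of~\cite{CMX22} does not apply directly. We treat the first by a transport coupling, and the second by monotonicity in the semidefinite order.

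\section{The Model}

Fix an integer $K$, a finite label set $\cY$, and a likelihood $p(y\mid z)$ for $z\in\R^K$. The parameter $\ts\in\R^{d\times K}$ has i.i.d.\ rows drawn from a known prior $P_0$. Independently, the pool $x_1,\dots,x_n$ is i.i.d.\ from $\gamma=N(0,I_d/d)$. Given these, the labels are independent, and the label of $x$ has law $p(\cdot\mid\theta^{*\top}x)$.

We write $I$ for the $K\times K$ identity, $|\cdot|$ for the Frobenius norm, and $\ip ab=\Tr(ab)$. Let $[0,u]=\{v:0\preceq v\preceq u\}$ and $B_\eps=\{h:0\prec h\prec\eps I\}$, and let $a_+$ be the positive part of a symmetric matrix. The letter $G$ denotes an independent standard Gaussian vector in $\R^K$.

For $h\succeq0$, an \emph{observation of strength $h$} is $\ts h^{1/2}+Z$, where $Z$ has independent standard Gaussian entries. The learner starts with an observation of strength $\eta I$, which we call a \emph{hint} of strength $\eta$. The case $\eta=0$ is ordinary active learning. A small $\eta>0$ is a weak warm start, and breaks symmetries such as the permutation of hidden units.

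The learner sees the pool and the hint, and queries $m=\lfloor\alpha d\rfloor$ distinct examples $X_1,\dots,X_m$, receiving $Y_1,\dots,Y_m$. Each choice may be randomized and may depend on everything seen so far. The learner then outputs a predictor $q(y\mid x)$. Its \emph{risk} is the expected excess negative log-likelihood on a fresh example,
\[
\E\log\frac{p(Y\mid\theta^{*\top}x)}{q(Y\mid x)} .
\]
Let $\OPT_d(\alpha,\eta)$ be the infimum of the risk over all learners.

The following special case corresponds to the generalized linear models of~\cite{CKNS15}. In this case no hint is needed.

\begin{condition}\label{cond:glm}
$P_0=N(0,I)$, and $p(y\mid z)\propto\exp(T(y)^\top z+b(y))$, where the vectors $T(y)$ do not lie in an affine hyperplane.
\end{condition}

\section{Algorithm}

The algorithm follows a plan that is computed in advance and does not depend on $d$. To define plans, we need the value of a label and the price of accuracy.

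Suppose an example is chosen when its estimated score is $w$ and the error covariance is $u$. Later the error has fallen to $v\preceq u$, and the estimated score has moved to $\Omega$. We model this by
\[
\Omega\sim N(w,u-v),\qquad S\mid\Omega\sim N(\Omega,v),\qquad Y\mid S,\Omega\sim p(\cdot\mid S).
\]
With $P_v(y\mid\omega)=\E\,p(y\mid\omega+v^{1/2}G)$, define
\[
H(w;u,v)=\E\log\frac{p(Y\mid S)}{P_v(Y\mid\Omega)},\qquad
J(w;u,v)=\E\big[\nabla\log P_v(Y\mid\Omega)\,\nabla\log P_v(Y\mid\Omega)^\top\big].
\]
Here $J(w;0,0)$ is the usual Fisher information. The risk at error $v$ will be $R(v)=H(0;I,v)$.

Very large scores can be informative when $K>1$. We therefore identify $w$ with the shifted likelihood $p(\cdot\mid w+\cdot)$, and let $\cW$ be the closure of these under locally uniform convergence. Under Assumption~\ref{ass:reg} below, $\cW$ is compact by the Arzel\`a--Ascoli theorem. The functions $H,J$ and the shifts $w\mapsto w+z$ extend continuously to $\cW$.

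The prior enters through $\psi(h)$, the mutual information between $\vartheta\sim P_0$ and $h^{1/2}\vartheta+G$, and its conjugate
\[
\psi^*(v)=\sup_{h\succeq0}\Big[\psi(h)-\tfrac12\ip hv\Big].
\]

\begin{definition}[Plan]\label{def:plan}
A $k$-round plan consists of matrices $I=u_{-1}\succeq u_0\succeq\dots\succeq u_k\succeq0$ and finite measures $\nu_1,\dots,\nu_k$ on $\cW$. Let $s_j$ be the total mass of $\nu_1,\dots,\nu_j$. The cost of the plan is $s_k$. For $0\le j\le k$, set
\[
\Phi_j(v)=\psi^*(v)+\sum_{i=1}^j\int H(w;u_{i-1},v)\,\nu_i(dw),\qquad v\in[0,u_{j-1}].
\]
The plan is \emph{$\eta$-valid} if, for each $j$, every minimizer of $\Phi_j(v)+\frac\eta2\Tr v$ satisfies $v\preceq u_j$. When $\eta=0$ we also require that $\nu_1$ is concentrated at $0$ and that $u_1\prec I$.
\end{definition}

Thus $u_j$ is the error promised after round $j$, and $\nu_j$ describes the scores sought in that round. Algorithm~\ref{alg:main} carries out a plan.

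\begin{algorithm}[ht]
\caption{ScoreSelect}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A pool and an $\eta$-valid plan of cost at most $\alpha$.
\STATE Form $m$ disjoint groups of $\lfloor n/m\rfloor$ pool examples.
\STATE If $\eta>0$, split the hint into independent observations: one of strength $\eta I$, and pieces $0,\dots,k$, where the strength of piece $j$ is uniform on $B_{\eps_{d,j}}$.
\FOR{$j=1,\dots,k$}
\STATE Let $\bth$ be the posterior mean given the labelled data, the observation of strength $\eta I$, and pieces $0,\dots,j-1$. Let $U=(I-\bth^\top\bth/d)_+$.
\STATE For each $t\in(\lfloor s_{j-1}d\rfloor,\lfloor s_jd\rfloor]$, draw $w\sim\nu_j^{(d)}$ and a fresh $G$. Let $X_t$ be the first example of group $t$ whose score $\bth^\top x$ is closest to $w+(u_{j-1}-U)_+^{1/2}G$.
\STATE Query these examples in one batch.
\ENDFOR
\ENSURE The posterior predictive distribution.
\end{algorithmic}
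\end{algorithm}

In the algorithm, $\eps_{d,j}\to0$ slowly. The $\nu_j^{(d)}$ are probability measures on slowly growing balls of $\R^K$ that converge weakly to the normalization of $\nu_j$.

\section{Performance Guarantees}

\begin{assumption}[Regularity]\label{ass:reg}\hfill
\begin{enumerate}
\item \textbf{Likelihood}: each $\log p(y\mid\cdot)$ is $C^2$, with gradient bounded in norm by $L$ and bounded Hessian.
\item \textbf{Prior}: $P_0$ is sub-Gaussian, with mean $0$ and covariance $I$.
\item \textbf{Pool size}: $n/d\to\infty$ and $\log n=o(\sqrt d)$.
\end{enumerate}
\end{assumption}

\begin{definition}[Optimal Curve]
$R_k^*(\alpha,\eta)$ is the infimum of $R(u_k)$ over $\eta$-valid $k$-round plans of cost at most $\alpha$, and $R^*=\inf_kR_k^*$.
\end{definition}

The main result follows. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:reg} holds, and let $\alpha>0$ and $k\ge1$.
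\begin{enumerate}
\item[(a)] If $\eta\ge0$ and $\eta'>\eta+L^2\alpha/k$, then $\liminf_d\OPT_d(\alpha,\eta)\ge R_k^*(\alpha,\eta')$.
\item[(b)] If $\eta'>\eta>0$, then Algorithm~\ref{alg:main}, run with an $\eta$-valid plan and a hint of strength $\eta'$, has risk at most $R(u_k)+o(1)$.
\end{enumerate}
Consequently, for all but countably many $\eta>0$,
\[
\lim_{d\to\infty}\OPT_d(\alpha,\eta)=R^*(\alpha,\eta).
\]
\end{theorem}

\begin{theorem}\label{thm:glm}
Suppose Condition~\ref{cond:glm} also holds. Then for every $\alpha>0$,
\[
\lim_{d\to\infty}\OPT_d(\alpha,0)=R^*(\alpha,0).
\]
With no hint and a $0$-valid $k$-round plan, Algorithm~\ref{alg:main} has risk at most $R(u_k)+o(1)$. Moreover, $J_0=J(0;I,I)$ is positive definite, and
\[
R^*_{k+1}(\alpha',0)\le R^*(\alpha,0)\qquad\text{whenever }\ \alpha'>\alpha\Big(1+\frac{L^2}{k\,\lambda_{\min}(J_0)}\Big).
\]
\end{theorem}

\subsection{Discussions}

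The lower bounds apply to learners that may inspect the whole pool, adapt after every label, and compute without limit. Algorithm~\ref{alg:main} matches them with $k+1$ posterior computations. It solves no $d$-dimensional design problem and never repeats a query. A plan also prescribes how to spend the early labels, with no assumption on the conditioning of the Fisher matrix. This addresses the three questions of~\cite{CKNS15} in the Gaussian setting.

The results have limits. Unlike~\cite{CKNS15}, we do not treat arbitrary pools. Our risk is averaged over a prior and allows any predictor. For $\eta=0$ outside Condition~\ref{cond:glm}, we prove only the lower bound. Finally, the posterior is log-concave under Condition~\ref{cond:glm}, but for other models we make no claim of computational efficiency.

\subsection{Proof Outline}

The proof has three steps.

\subsubsection{Tracking the Information of an Arbitrary Learner}

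Let $\cF_t$ be generated by the hints, their strengths, and $X_1,Y_1,\dots,X_t,Y_t$. Let $\pi_{t,h}$ be the posterior given $\cF_t$ and a further observation of strength $h$, which the learner does not see. We follow the random function
\[
F_t(h)=\frac1d\,\E\Big[\log\frac{d\pi_{t,h}}{dP_0^{\otimes d}}(\ts)\,\Big|\,\ts,\cF_t\Big].
\]
The matrix $2\nabla F_t(h)$ is the mean squared error matrix of the posterior mean, given $\ts$ and $\cF_t$.

View $\ts$ as a vector in $\R^{dK}$. Call a $\sigma$-field $\cB$, depending on $d$, \emph{pure} if $\|\Cov(\ts\mid\cB)\|_{\rm op}=o_P(d/\log n)$. Call a learner \emph{admissible} if two conditions hold.
\begin{itemize}
\item Its hints have total strength $\eta I+o(1)$.
\item There are $\sigma$-fields $\cA_t\subseteq\cF_{t-1}$, pure uniformly in $t$, such that $X_t$ is conditionally independent of $(\ts,\cF_{t-1})$ given $\cA_t$.
\end{itemize}
Every learner becomes admissible when given a vanishing extra hint. For an admissible learner, set
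\[
\bth_t=\E[\ts\mid\cA_t],\qquad w_t=\bth_t^\top X_t,\qquad U_t=(I-\bth_t^\top\bth_t/d)_+ .
\]
Let $M^{(d)}$ be the measure $ds\otimes\delta_{(w_{\lceil sd\rceil},U_{\lceil sd\rceil})}$ on $[0,m/d]\times\cW\times[0,I]$.

For a measure $M=dt\,\mu_t(dw,du)$, let $D_t$ be the set of $v\succeq0$ such that $v\preceq u$ holds $\mu_t$-almost surely. On this compact convex set, define $H_t(v)=\int H(w;u,v)\,d\mu_t$ and $J_t(v)=\int J(w;u,v)\,d\mu_t$.

\begin{lemma}\label{lem:limit}
For an admissible learner, every subsequence of dimensions has a further subsequence with the following property. On a suitable probability space, $M^{(d)}\to M$ weakly, and for each $s$ the functions $F_{\lfloor sd\rfloor}$ and $2\nabla F_{\lfloor sd\rfloor}$ converge in probability in $L^1_{\rm loc}$ to $F(s,\cdot)$ and $V(s,\cdot)=2\nabla_hF(s,\cdot)$. Almost surely, $F$ is Lipschitz and
\begin{align}
&F(0,h)=\psi(\eta I+h),\qquad V(t,h)\in D_t\ \text{ and }\ \partial_tF(t,h)=H_t(V(t,h))\ \text{ for a.e. }(t,h),\label{eq:hj}\\
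&F(t,h+a+b)-F(t,h+b)\le F(t,h+a)-F(t,h)\quad\text{for all $t$ and all }h,a,b\succeq0.\label{eq:mon}
\end{align}
\end{lemma}

\subsubsection{Solving the Limiting Equation}

An equation such as~\eqref{eq:hj} can have many almost everywhere solutions. Property~\eqref{eq:mon}, which says that $V$ decreases in $h$, selects one. Let $D_{[0,s]}$ be the set of $v\in[0,I]$ that lie in $D_t$ for a.e.\ $t\le s$.

\begin{lemma}\label{lem:var}
If a Lipschitz function $F$ satisfies~\eqref{eq:hj} and~\eqref{eq:mon}, then for all $s$ and $h\succeq0$,
\begin{equation}\label{eq:var}
F(s,h)=\min_{v\in D_{[0,s]}}\Big[\psi^*(v)+\tfrac12\ip{\eta I+h}v+\int_0^sH_t(v)\,dt\Big].
\end{equation}
Suppose $F(s,\cdot)$ is differentiable at $h\succ0$, and let $v=V(s,h)$ and $t\le s$. Then:
\begin{enumerate}
\item[(i)] $v$ attains the minimum, and $v=2\nabla\psi\big(\eta I+h+\int_0^sJ_r(v)\,dr\big)$;
\item[(ii)] $v\preceq V(t,h)$ if $F(t,\cdot)$ is differentiable at $h$;
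\item[(iii)] if $h'\succeq h+L^2(s-t)I$, then every minimizer $v'$ in the formula for $F(t,h')$ satisfies $v'\preceq v$.
\end{enumerate}
\end{lemma}

\subsubsection{From a Sequential Learner to a Plan}

Part (iii) says that a hint of strength $L^2\delta$ is worth at least as much as the next $\delta d$ labels, however they are chosen. A batch learner with this head start can stay one block ahead of a sequential learner, and can imitate that block in a single round.

\begin{lemma}\label{lem:plan}
Let $F$ be as in Lemma~\ref{lem:var}. For a.e.\ $h\succ0$ there is a $k$-round plan of cost $\alpha$ with $u_k=V(\alpha,h)$, $u_0\prec I$, and the following property. For each $j$ and each $h'\succeq h+(L^2\alpha/k)I$, every minimizer of $\Phi_j(v)+\frac12\ip{\eta I+h'}v$ satisfies $v\preceq u_j$.
\end{lemma}

\section{Illustrative Examples}

\subsection{Derivations for a Gaussian Prior}

If $P_0=N(0,I)$, then $\psi^*(v)=\frac12[\Tr(v-I)-\log\det v]$ on $[0,I]$. Let $v$ minimize $\Phi_j+\frac\eta2\Tr$. We have $\nabla_vH=J/2$ (Lemma~\ref{lem:HJ}), and $\psi^*$ is convex. By first-order optimality, $v$ is still a minimizer when each $H$ is replaced by its linearization at $v$. Hence
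\begin{equation}\label{eq:fp}
v=\Big((1+\eta)I+\sum_{i\le j}\int J(w;u_{i-1},v)\,\nu_i(dw)\Big)^{-1}
\end{equation}
whenever the right side is $\preceq u_{j-1}$. This is the classical inverse Fisher formula, with the information of each label smoothed by both the error $u_{i-1}$ at selection and the final error $v$.

\subsection{Specific Examples}

\paragraph{Multinomial Logistic Regression and Conditional Random Fields.}
With a minimal parametrization and a Gaussian prior, these satisfy Condition~\ref{cond:glm}. For a probability measure $\nu$, let $J_\nu=\int J(w;0,0)\,d\nu$. Let $J_{\rm pool}=J(0;I,0)$, which is $J_\nu$ for $\nu=N(0,I)$. We claim that
\[
\lim_{\alpha\to\infty}\alpha R^*(\alpha,0)=\tau/2,\qquad\text{where }\ \tau=\inf_\nu\Tr(J_\nu^{-1}J_{\rm pool}).
\]
So the Fisher information ratio of~\cite{CKNS15}, in $K\times K$ form, describes the tail of the optimal curve.

Lemma~\ref{lem:HJ} gives $R(v)=(\frac12+o(1))\ip{J_{\rm pool}}v$ as $v\to0$. For the upper bound, take $\nu_1=\sqrt\alpha\,\delta_0$, $\nu_2=(\alpha-\sqrt\alpha)\nu$, $u_0=I$ and $u_1=(I+\sqrt\alpha J_0)^{-1}$. By~\eqref{eq:fp} and the continuity of $J$, this plan is valid with $u_2=(1+o(1))(\alpha J_\nu)^{-1}$.

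For the lower bound, let $v=V(\alpha,h)$ for any learner, with $h\preceq I$. The matrix $J(w;u,v)$ is at most $J(w;u,0)$, which is an average of Fisher matrices. So Lemma~\ref{lem:var}(i) gives $v^{-1}\preceq2I+\alpha J_\nu\preceq cJ_{\rm pool}+\alpha J_\nu$ for some $\nu$ and a constant $c$. Therefore $\ip{J_{\rm pool}}v\ge\tau/(\alpha+c)$. Since $R$ is increasing, the claim follows from~\eqref{eq:risklb} below.

\paragraph{Neural Networks and Mixtures of Experts.}
Assumption~\ref{ass:reg} holds for a network with an unknown first layer of width $K$, fixed upper layers, activations with two bounded continuous derivatives, and a softmax output. It also holds for softmax-gated mixtures of logistic experts. The weights may be sparse or quantized.

Passive learning is admissible with trivial $\cA_t$, so that $w_t=0$ and $U_t=I$. Then~\eqref{eq:var} becomes $\min_v[\psi^*(v)+\frac12\ip{\eta I+h}v+\alpha R(v)]$. This is the replica formula of~\cite{AMBKMZ18}, here under Assumption~\ref{ass:reg} alone.

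\paragraph{Removing a Plateau.}
Let $P_0=N(0,I)$. Suppose $p(y\mid-z)=p(y\mid z)$ and $p$ is not constant along any direction. Then $P_v(y\mid\omega)=P_v(y\mid0)+O(|\omega|^2)$. The difference $R(I)-R(v)$ is the mutual information of $Y$ and $\Omega$, so a $\chi^2$ bound shows it is at most $C|I-v|^2$. Also $\psi^*(v)\ge\frac14|I-v|^2$. For $\alpha<1/(4C)$, the passive minimizer therefore tends to $I$ as $\eta,h\to0$: passive learning gains nothing over having no labels.

Now let $\nu=N(0,I)$ and $J_1=\int J(w;I,I)\,d\nu$. Gaussian smoothing is injective, so $J_1\succ0$. By~\eqref{eq:fp}, the one-round plan $u_0=I$, $\nu_1=\alpha\nu$, $u_1=(I+\alpha J_1)^{-1}$ is valid for every $\eta>0$. It has $R(u_1)<R(I)$. Thus, with $d\to\infty$ taken first, any positive hint lets active learning make progress at every budget, by an amount that does not shrink with the hint.

\section{Conclusion}

We have identified the optimal learning curve of active learning for multi-index models on large Gaussian pools. It is approached by score-based selection in a bounded number of rounds.

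Several questions remain. One is to find the optimum for symmetric models with no hint at all. Another is to find the best curve for polynomial-time learners when the likelihood is not log-concave. A third is whether the $O(1/k)$ cost of batching is tight.

\appendix
\section{Proofs}\label{app}

We use the following known facts.

\begin{enumerate}
\item[(T1)] By sufficiency, independent observations of strengths $h$ and $b$ are equivalent to one of strength $h+b$, and each can be simulated from the other. The function $\psi$ is concave, and $2\nabla\psi(h)\preceq(I+h)^{-1}$ is the mean posterior covariance of a row. If $A_\zeta$ is the posterior covariance of $\ts$ after an extra observation of strength $\zeta I$, then $\frac{d}{d\zeta}\E\Tr A_\zeta=-\E\Tr A_\zeta^2$~\cite{RPD18}.

\item[(T2)] Let $\hth_{t,h}$ be the mean of $\pi_{t,h}$, let $e_t(h)=(\ts-\hth_{t,h})^\top(\ts-\hth_{t,h})/d$, and let $E_t(h)=\E[e_t(h)\mid\ts,\cF_t]$. Then $2\nabla F_t=E_t$. This is the mismatched estimation identity~\cite{V10} with true law $\delta_{\ts}$, applied to an added observation of strength $\lambda a$, for $a\succeq0$, at $\lambda=0$.

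\item[(T3)] If $Q$ is $\kappa$-strongly log-concave, then $W_2^2(P,Q)\le\frac2\kappa\KL(P\|Q)$ for all $P$, and the covariance of $Q$ has operator norm at most $1/\kappa$~\cite{T96,OV00}.

\item[(T4)] If $Z,Z'$ are jointly Gaussian standard vectors with $\|\E Z'Z^\top\|_{\rm op}\le\rho<1$, then $\Pr(Z\in A,Z'\in A')\ge[\Pr(Z\in A)\Pr(Z'\in A')]^{1/(1-\rho)}$. This is reverse hypercontractivity~\cite{B82,MOS13}, tensorized over the singular directions of $\E Z'Z^\top$.
\end{enumerate}

Constants $C$ do not depend on $d$. All error matrices below have bounded second moments, so for them convergence in probability implies convergence in $L^1$. We extend $H$ to all pairs $(u,v)$ by projecting onto $\{0\preceq v\preceq u\preceq I\}$. It is then bounded and uniformly continuous.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:HJ}
On $[0,u]$ we have $\nabla_vH=\frac12J$ and $0\preceq J\preceq L^2I$, and $J$ is non-increasing in $v$ in the semidefinite order. If $v\preceq u'\preceq u$, then
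\begin{equation}\label{eq:semi}
H(w;u,v)=\E\,H\big(w+(u-u')^{1/2}G;\,u',v\big).
\end{equation}
Under Condition~\ref{cond:glm}, $R$ is concave and $J_0\succ0$.
\end{lemma}

\begin{proof}
By continuity we may take $w\in\R^K$. Identity~\eqref{eq:semi} follows from the definition. Up to a term free of $v$, we have $H=-\E\sum_yP_v\log P_v(y\mid\Omega)$. Move $v$ in a direction $a$. Then $P_v$ changes at rate $\frac12\ip a{\nabla^2P_v}$, and the covariance of $\Omega$ changes at rate $-a$. The terms containing $\nabla^2P_v$ cancel, leaving $\frac12\E\sum_y\nabla P_v^\top a\nabla P_v/P_v=\frac12\ip aJ$.

Next, $\nabla\log P_v(Y\mid\Omega)=\E[\nabla\log p(Y\mid S)\mid\Omega,Y]$, so $J\preceq L^2I$. If $v'\preceq v$, build the Markov chain $\Omega\to\Omega'\to S\to Y$ with $\Omega'-\Omega\sim N(0,v-v')$. Conditioning on $(\Omega,\Omega',Y)$ is finer than conditioning on $(\Omega,Y)$, so $J(w;u,v')\succeq J(w;u,v)$.

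Under Condition~\ref{cond:glm}, differentiate once more in the same way. The derivative of $\ip aJ$ in direction $a$ is $-\E\Tr(aNaN)$, where $N=\nabla^2\log P_v(Y\mid\Omega)$. Pr\'ekopa's theorem gives $N\preceq0$, so this derivative is at most $0$. Finally, suppose $c^\top J_0c=0$ for a vector $c$. Then $c^\top\nabla P_I(y\mid0)=0$ for all $y$. Multiplying by $c^\top T(y)$ and summing gives $\E\operatorname{Var}(c^\top T(Y)\mid S)=0$, so $c=0$.
\end{proof}

\begin{lemma}\label{lem:pure}
(a) Adjoin to any $\sigma$-field an independent random $h$ and a fresh observation of strength $h$. The result is pure if $h$ is uniform on a fixed bounded open set of positive definite matrices, or on $B_{\eps_d}$ with $\log n/\sqrt d\le\eps_d\le1$.

(b) Let $\cB$ be pure, with posterior mean $\hth$. Let $\theta^0=\ts,\theta^1,\theta^2$ be conditionally i.i.d.\ given $\cB$, and let $\xi^i=\theta^i-\hth$. For $i\ne j$ and any $\cB$-measurable $B\in\R^{d\times K}$ with $|B|^2=O_P(d)$,
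\[
B^\top\xi^i/d=o_P(1),\qquad\xi^{i\top}\xi^j/d=o_P(1),\qquad\xi^{i\top}\xi^i/d=I-\hth^\top\hth/d+o_P(1).
\]
In particular, the error matrix of $\hth-B$ equals that of $\hth$ plus $B^\top B/d+o_P(1)$.
\end{lemma}

\begin{proof}
By (T1), $\int_0^\infty\E\Tr A_\zeta^2\,d\zeta\le Kd$. Integrate over lines in direction $I$. The posterior covariance $A$ then has $\E\Tr A^2\le Cd$ in the first case, and $\E\Tr A^2\le Cd/\eps_d$ in the second. Both bounds are $o(d^2/\log^2n)$. This proves (a).

Each entry of $B^\top\xi^i/d$ is conditionally centered, with variance at most $\|A\|_{\rm op}|B|^2/d^2=o_P(1)$. The same bound applies with $\xi^j$ in place of $B$. The third identity follows because $\theta^{i\top}\theta^i/d\to I$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $h$ be uniform on a fixed bounded open set of positive definite matrices, and fix $b\in B_\delta$. Uniformly in $t$,
\[
e_t(h)=E_t(h)+o_P(1),\qquad E_t(h+b)\preceq E_t(h)+o_P(1),\qquad\E|E_t(h+b)-E_t(h)|\le C\delta+o(1).
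\]
\end{lemma}

\begin{proof}
Write $e=e_t(h)$ and $e'=e_t(h+b)$. First build the observation of strength $h+b$ from the one of strength $h$ and an independent one of strength $b$. Lemma~\ref{lem:pure} gives $e'\preceq e+o_P(1)$. Given $(h,\ts,\cF_t)$, the matrices $e$ and $e'$ are functions of standard Gaussian noises $Z$ and $Z'$. Their correlation is $\|h^{1/2}(h+b)^{-1/2}\|_{\rm op}\le\rho$, for a constant $\rho<1$.

Fix a vector $c$ and numbers $r<r'$. The event $\{c^\top ec\le r,\ c^\top e'c\ge r'\}$ has probability $o(1)$. By (T4) and Jensen's inequality, its probability is also $o(1)$ when $Z$ and $Z'$ are \emph{independent}. Using finite nets of $c,r,r'$, we get $e'\preceq e+o_P(1)$ for independent noises as well.

For independent noises, then, $\E|e-e'|\le\E\Tr(e-e')+o(1)$. The expected trace of the error is a non-increasing function of the strength, with values in $[0,K]$. Integrating along direction $I$ gives $\E\Tr(e-e')\le C\delta$. Taking conditional expectations proves the last two claims. By conditional independence, $\E|e-E_t(h)|\le2\E|e-e'|\le2C\delta+o(1)$. Since $\delta$ is arbitrary, the first claim follows.
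\end{proof}

\begin{lemma}\label{lem:one}
Let $\cB$ be pure, and let $e$ be the error matrix of its posterior mean. Let $\bth$ and $U\in[0,I]$ be $\cB$-measurable, with $(\ts-\bth)^\top(\ts-\bth)/d=U+o_P(1)$. Suppose that $(X,g,w)$ is conditionally independent of $\ts$ given $\cB$, that $g\sim\gamma$ is independent of $(\cB,w)$, and that
\begin{equation}\label{eq:rep}
\theta^{*\top}X=w+(\ts-\bth)^\top g+o_P(1).
\end{equation}
Let $Y$ be a fresh label of $X$, and let $\hat p(y)=\Pr(Y=y\mid\cB,X)$. Then
\[
\E\Big[\log\frac{p(Y\mid\theta^{*\top}X)}{\hat p(Y)}\,\Big|\,\cB,\ts,w\Big]-H(w;U,e)\to0\quad\text{in }L^1 .
\]
In particular, the best predictor based on $\cB$ has risk $\E R(e)+o(1)$.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:pure}(b), and put $\Omega=w+(\hth-\bth)^\top g$. Each $\theta^i$ has the same joint law with $(\cB,X,g,w)$ as $\ts$. So~\eqref{eq:rep} gives $\theta^{i\top}X=\Omega+\xi^{i\top}g+o_P(1)$.

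Given $(\cB,w,\theta^0,\theta^1,\theta^2)$, the vector $(\Omega-w,\xi^{0\top}g,\xi^{1\top}g,\xi^{2\top}g)$ is centered Gaussian. By Lemma~\ref{lem:pure}(b), its covariance is $\operatorname{diag}(U-e,e,e,e)+o_P(1)$. Gaussian expectations of a Lipschitz function are uniformly continuous in the covariance. Since $p$ is Lipschitz,
\[
\E\prod_{i=1,2}\big[p(y\mid\Omega+\xi^{i\top}g)-P_e(y\mid\Omega)\big]\to0 .
\]
The left side is the second moment of the average of one factor over $\theta^1$. Hence $\hat p(y)=P_e(y\mid\Omega)+o_P(1)$.

Let $\log_\eps x=\log\max(x,\eps)$. If $q$ is a conditional law of $Y$, then $\E|\log q(Y)-\log_\eps q(Y)|\le|\cY|\eps$. So, up to $O(\eps)+o(1)$ in $L^1$, the conditional expectation in the statement is that of
\[
\sum_yp(y\mid S)\big[\log_\eps p(y\mid S)-\log_\eps P_e(y\mid\Omega)\big],\qquad S=\Omega+\xi^{0\top}g .
\]
This is a bounded Lipschitz function of $(\Omega,S)$. Integrating over $g$ gives $H(w;U,e)+O(\eps)+o_P(1)$. Now let $\eps\to0$.

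For the last claim, take a fresh $X=g$, with $\bth=0$, $w=0$ and $U=I$.
\end{proof}

\subsection{Proofs of the Main Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
\textbf{Selected examples are nearly Gaussian.} There are at most $n^m$ sequences of distinct pool indices. So, given the hints, the law of $(X_t,Y_t)_{t\le m}$ has density at most $(n|\cY|)^m$ with respect to $(\gamma\otimes\operatorname{Unif}\cY)^{\otimes m}$. By the chain rule,
\[
\frac1m\sum_t\E\KL\big(\operatorname{Law}(X_t\mid\cF_{t-1})\,\|\,\gamma\big)\le\log(n|\cY|).
\]
By admissibility, we may replace $\cF_{t-1}$ by $\cA_t$ here. Let $\tilde w_t$ be $w_t$ rounded to the grid $d^{-1}\mathbb Z^K$. Since $\E|w_t|\le C\sqrt d$, the entropy of $\tilde w_t$ is $O(\log d)$. Conditioning on $\tilde w_t$ as well therefore adds $O(\log d)$ to the expected divergence.

Apply (T3) conditionally on $(\cA_t,\tilde w_t)$. This produces $g_t\sim\gamma$, built from $(\cA_t,X_t)$ and fresh randomness, which is independent of $(\cA_t,\tilde w_t)$ and satisfies
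\[
\frac1m\sum_t\E|X_t-g_t|^2\le\frac{C\log n}d .
\]
The pair $(X_t,g_t)$ is conditionally independent of $(\ts,\cF_{t-1})$ given $\cA_t$. Thus $g_t$ is independent of $(\ts,\cF_{t-1},\tilde w_t)$, and
\[
\E\big[|(\ts-\bth_t)^\top(X_t-g_t)|^2\,\big|\,\cA_t,X_t,g_t\big]\le K\|\Cov(\ts\mid\cA_t)\|_{\rm op}|X_t-g_t|^2 .
\]
For uniformly random $t$, the right side is $o_P(1)$ by purity. This proves~\eqref{eq:rep} for $(X_t,g_t,\tilde w_t)$ and $\bth_t$.

\textbf{Increments.} Let $h$ be random as in Lemma~\ref{lem:stab}. Let $\cB$ be generated by $\cF_{t-1}$, $h$ and the extra observation. By Bayes' rule, $d(F_t-F_{t-1})$ is the average of $\log[p(Y_t\mid\theta^{*\top}X_t)/\hat p(Y_t)]$ over the noise of that observation. Its second moment is bounded, since $\sum_yq(y)\log^2q(y)\le|\cY|$ for every distribution $q$. Put
\[
\Delta_t=d\big(F_t(h)-F_{t-1}(h)\big)-H\big(w_t;U_t,E_{t-1}(h)\big).
\]
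Lemmas~\ref{lem:pure}, \ref{lem:stab} and~\ref{lem:one} give $\frac1m\sum_t\E\big|\E[\Delta_t\mid h,\ts,\cF_{t-1}]\big|\to0$. The martingale part of $\frac1d\sum_t\Delta_t$ has variance $O(1/d)$. Also, given the strengths, $F_0(h)$ is an average of $d$ i.i.d.\ terms with bounded variance and mean $\psi(\eta I+h)+o(1)$. Hence, uniformly in $t$,
\begin{equation}\label{eq:sum}
F_t(h)=\psi(\eta I+h)+\frac1d\sum_{i\le t}H\big(w_i;U_i,E_{i-1}(h)\big)+o_P(1).
\end{equation}
Lemmas~\ref{lem:pure}(b) and~\ref{lem:stab} also give $E_{t-1}(h)\preceq U_t+o_P(1)$.

\textbf{Passing to the limit.} The functions $(s,h)\mapsto F_{\lfloor sd\rfloor}(h)$ have locally bounded expected $BV$ norm, so they are tight in $L^1_{\rm loc}$. The measures $M^{(d)}$ live on a compact space. Pass to a subsequence and use Skorokhod's theorem, so that both converge almost surely.

Average $E_t(h+b)$ over $b$ with a smooth density supported in $B_\delta$. By Lemma~\ref{lem:stab}, this changes $E_t$ by at most $C\delta+o(1)$ in expected local $L^1$ norm. By integration by parts, the averaged gradient depends continuously on $F_t\in L^1_{\rm loc}$. So convergence of $F_{\lfloor sd\rfloor}$ implies convergence of $E_{\lfloor sd\rfloor}$ to $V$ in $L^1_{\rm loc}(ds\,dh)$, in probability.

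The function $H$ is bounded and uniformly continuous, and the first marginal of $M^{(d)}$ is Lebesgue measure. Approximating $V$ in $L^1$ by continuous functions, we see that the sum in~\eqref{eq:sum} converges to $\int_0^sH_t(V(t,h))\,dt$. In the same way, $V(t,h)\in D_t$ almost everywhere. This gives~\eqref{eq:hj} and shows that $F$ has a Lipschitz version. It also gives convergence of $F_{\lfloor sd\rfloor}$ for each fixed $s$, and hence of its gradient.

Lemma~\ref{lem:stab} yields $V(t,h+b)\preceq V(t,h)$ a.e., for each $b\succ0$ with rational entries. Integrating in direction $a$ and using continuity gives~\eqref{eq:mon}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By~\eqref{eq:mon}, $V$ is non-increasing in $h$, and $F(t,\cdot)$ is concave along every line with a semidefinite direction. Both sides of~\eqref{eq:var} are continuous in $h$, so we may assume $h\succ0$. The minimum is attained because $\psi^*$ is lower semicontinuous.

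\textbf{Smoothing in one direction.} Define
\[
\bar F(t,h)=\frac1\delta\int_0^\delta F(t,h+\zeta I)\,d\zeta,\qquad\bar V=2\nabla_h\bar F,\qquad\sigma(t,h)=\Tr\big[\bar V(t,h-\delta I)-\bar V(t,h+\delta I)\big].
\]
If $\|b\|_{\rm op}\le\eps$, then $\bar V(t,h+b)$ lies between $\bar V(t,h+\eps I)$ and $\bar V(t,h-\eps I)$, and these differ by at most $(2\eps/\delta)I$. So $\bar V$ is Lipschitz in \emph{all} directions of $h$, uniformly in $t$. As $\bar F$ is continuous, $\bar V$ is jointly continuous. For a.e.\ $t$ its values lie in $D_t$.

Let $Q=V(t,h+\zeta I)$ with $\zeta$ uniform on $[0,\delta]$, and let $Q'$ be an independent copy. Then $\partial_t\bar F=\E H_t(Q)$ a.e. With $Q_\lambda=\bar V+\lambda(Q-\bar V)$,
\[
\E H_t(Q)-H_t(\bar V)=\frac12\int_0^1\E\ip{J_t(Q_\lambda)}{Q-\bar V}\,d\lambda=\frac14\int_0^1\E\ip{J_t(Q_\lambda)-J_t(Q'_\lambda)}{Q-Q'}\,d\lambda .
\]
The matrix $Q-Q'$ is semidefinite, with trace at most $\sigma$ in absolute value. By Lemma~\ref{lem:HJ}, $J_t(Q_\lambda)-J_t(Q'_\lambda)$ is semidefinite of the opposite sign. Therefore
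\[
H_t(\bar V)-L^2\sigma\le\partial_t\bar F\le H_t(\bar V).
\]
By continuity, the time-integrated form of these bounds holds for every $h$. Riemann sums then show that along any Lipschitz curve $h_t$, for a.e.\ $t$,
\begin{equation}\label{eq:chain}
-L^2\sigma(t,h_t)\le\frac d{dt}\bar F(t,h_t)-H_t(\bar V(t,h_t))-\tfrac12\ip{\dot h_t}{\bar V(t,h_t)}\le0 .
\end{equation}

\textbf{Upper bound.} Fix $v\in D_{[0,s]}$. By Carath\'eodory's existence theorem, we can solve
\[
\dot h_t=-\int_0^1J_t\big(v+\lambda(\bar V(t,h_t)-v)\big)\,d\lambda,\qquad h_s=h,
\]
backwards in time. The solution has $h_t\succeq h$, and $\frac12\ip{\dot h_t}{\bar V-v}=H_t(v)-H_t(\bar V)$. By~\eqref{eq:chain}, the derivative of $\bar F(t,h_t)-\frac12\ip{h_t}v$ is at most $H_t(v)$. At $t=0$ this quantity is at most $\psi^*(v)+\frac\eta2\Tr v+O(\delta)$. Integrating and letting $\delta\to0$ proves ``$\le$'' in~\eqref{eq:var}.

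\textbf{A curve along which $\sigma$ is small.} Let $F(s,\cdot)$ be differentiable at $h$, and let $v=V(s,h)$. For small $\zeta\ge-\delta$, consider
\[
h_t^\zeta=h+\zeta I+\int_t^sJ_r\big(\bar V(r,h_r^\zeta)\big)\,dr .
\]
The integrand is bounded and positive semidefinite. It is also continuous and \emph{non-decreasing} in $h_r^\zeta$, as a composition of two non-increasing maps. So Picard iteration from the constant curve increases to a solution. By induction on the iterations, $h_t^{\zeta'}-h_t^\zeta\succeq(\zeta'-\zeta)I$ for $\zeta'\ge\zeta$.

Thus $\phi_t(\zeta)=\Tr\bar V(t,h_t^\zeta)\in[0,K]$ satisfies $\sigma(t,h_t^\zeta)\le\phi_t(\zeta-\delta)-\phi_t(\zeta+\delta)$. The integral of the right side over $\zeta\in[0,\sqrt\delta]$ is at most $2K\delta$. Hence some $\zeta\in[0,\sqrt\delta]$ has $\int_0^s\sigma(t,h_t^\zeta)\,dt\le2Ks\sqrt\delta$. Call this curve $\bar h_t$, and put $\bar v_t=\bar V(t,\bar h_t)$. Along a sequence $\delta\to0$, the curves converge uniformly to a curve $h_t\succeq h$ with $h_s=h$.

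\textbf{The gradient is constant along the curve.} Let $a$ be small, with $a\succeq0$ or $a\preceq0$. Then $v'=\bar V(t,\bar h_t+a)$ is comparable to $\bar v_t$. Since $J_t$ is non-increasing,
\[
H_t(v')\le H_t(\bar v_t)+\tfrac12\ip{J_t(\bar v_t)}{v'-\bar v_t}.
\]
Apply the upper bound in~\eqref{eq:chain} to $\bar h_t+a$, and the lower bound to $\bar h_t$. The derivative of $\bar F(t,\bar h_t+a)-\bar F(t,\bar h_t)$ is then at most $L^2\sigma(t,\bar h_t)$. In the limit, for every $t\le s$,
\[
F(t,h_t+a)-F(t,h_t)\ge F(s,h+a)-F(s,h)=\tfrac12\ip va+o(|a|).
\]
This holds for both signs of $a$. So for each $a\succeq0$,
\begin{equation}\label{eq:dir}
\text{the concave function }\lambda\mapsto F(t,h_t+\lambda a)\text{ has derivative }\tfrac12\ip va\text{ at }0 .
\end{equation}
The concave functions $\lambda\mapsto\bar F(t,\bar h_t+\lambda a)$ converge to this function, so their derivatives at $0$ converge too. Hence $\bar v_t\to v$ for every $t$.

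It follows that $v\in D_{[0,s]}$ and $h_t=h+\int_t^sJ_r(v)\,dr$. At $t=0$, \eqref{eq:dir} gives $v=2\nabla\psi(\eta I+h_0)$. By concavity of $\psi$, we get $\psi(\eta I+h_0)=\psi^*(v)+\frac12\ip{\eta I+h_0}v$. Integrating~\eqref{eq:chain} along $\bar h_t$ and passing to the limit,
\[
F(s,h)=\psi(\eta I+h_0)-\tfrac12\ip{h_0-h}v+\int_0^sH_t(v)\,dt=\psi^*(v)+\tfrac12\ip{\eta I+h}v+\int_0^sH_t(v)\,dt .
\]
This proves (i). It also proves~\eqref{eq:var} for a.e.\ $h$, and so for all $h$.

Part (ii) follows from~\eqref{eq:mon} and~\eqref{eq:dir}, because $h_t\succeq h$. For (iii), note that $h'\succeq h_t$. For $a\succeq0$ and small $\lambda>0$, \eqref{eq:var} and~\eqref{eq:mon} give
\[
\tfrac\lambda2\ip{v'}a\le F(t,h')-F(t,h'-\lambda a)\le F(t,h_t)-F(t,h_t-\lambda a).
\]
Divide by $\lambda$ and use~\eqref{eq:dir} to get $v'\preceq v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let $s_j=j\alpha/k$, and take $h$ at which every $F(s_j,\cdot)$ is differentiable. Set $u_{j-1}=V(s_j,h)$ for $1\le j\le k$, and $u_k=u_{k-1}$. By Lemma~\ref{lem:var}(ii), these matrices decrease. By Lemma~\ref{lem:var}(i) and (T1), $u_0\prec I$ and $[0,u_{j-1}]\subseteq D_{[0,s_j]}$.

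Let $\nu_j$ be the image of $M$, restricted to $t\in(s_{j-1},s_j]$, under the random map $(t,w,u)\mapsto w+(u-u_{j-1})^{1/2}G$. By~\eqref{eq:semi},
\[
\Phi_j(v)=\psi^*(v)+\int_0^{s_j}H_t(v)\,dt\qquad\text{for }v\in[0,u_{j-1}].
\]
So $\Phi_j(v)+\frac12\ip{\eta I+h'}v$ is the objective in the formula for $F(s_j,h')$, restricted to $[0,u_{j-1}]$. Apply Lemma~\ref{lem:var}(iii) with $t=s_j$ and $s=s_{\min(j+1,k)}$. All unrestricted minimizers lie in $[0,u_j]\subseteq[0,u_{j-1}]$. The restriction therefore does not change the set of minimizers.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower Bound}: Take any sequence of learners, and pass to a subsequence along which the risk tends to its lower limit. Add to $\cF_0$ an observation whose strength is uniform on $B_{\eps_d}$, where $\eps_d=\log n/\sqrt d$. The learner ignores it. By Lemma~\ref{lem:pure}(a), each $\cF_{t-1}$ is pure. The posterior given $\cF_{t-1}$ is unchanged by revealing the pool and the learner's random seed. So the learner is admissible with $\cA_t=\cF_{t-1}$.

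Pass to a limit as in Lemma~\ref{lem:limit}. Let $\eps=\eta'-\eta-L^2\alpha/k$, and let $h$ be uniform on $B_\eps$. An extra observation of strength $h$ cannot increase the Bayes risk. Lemmas~\ref{lem:stab} and~\ref{lem:one} therefore give
\begin{equation}\label{eq:risklb}
\liminf_d\ \text{risk}\ \ge\ \E\,R(V(\alpha,h)).
\end{equation}
By Lemma~\ref{lem:plan} with $h'=(\eta'-\eta)I$, almost surely $V(\alpha,h)$ is the last matrix of an $\eta'$-valid $k$-round plan of cost $\alpha$. This proves (a).

\textbf{Upper Bound}: The pieces have vanishing strength and $\eta'>\eta$, so the split in Step 2 is possible for large $d$. Let $\cB_j$ be generated by the data of the first $j$ rounds, the observation of strength $\eta I$, and pieces $0,\dots,j$ with their strengths. Let $U^{(j)}$ be the matrix $U$ computed from $\cB_j$. We choose $\eps_{d,j}$ inductively so that
\begin{equation}\label{eq:ind}
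\cB_j\text{ is pure},\qquad U^{(j)}\preceq u_j+o_P(1).
\end{equation}

Assume this holds for all smaller indices. The first $j$ rounds form an admissible learner that does not use piece $j$, with $\cA_t=\cB_{i-1}$ in round $i$. Compare the posterior mean with the best linear estimator from the hint. Lemma~\ref{lem:pure}(b) gives $U^{(i-1)}\preceq I/(1+\eta)+o_P(1)$.

In round $i$, the scores in a fresh group are i.i.d.\ Gaussian with covariance $I-U^{(i-1)}+o_P(1)$, which is uniformly nondegenerate. The group size tends to infinity. If the support of $\nu_i^{(d)}$ grows slowly enough, the chosen score is within $o_P(1)$ of its target. Let $\bar\nu_i$ be the normalization of $\nu_i$. By the law of large numbers and~\eqref{eq:semi}, in any limit we have
\[
D_t\subseteq[0,u_{i-1}]\qquad\text{and}\qquad H_t(v)=\int H(w;u_{i-1},v)\,\bar\nu_i(dw)\ \text{ on }D_t
\]
for a.e.\ $t$ in round $i$. So~\eqref{eq:hj} also holds with $\mu_t=\bar\nu_i\otimes\delta_{u_{i-1}}$. Lemma~\ref{lem:var} now gives the deterministic formula
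\[
F(s_j,h)=\min_{v\in[0,u_{j-1}]}\Big[\Phi_j(v)+\tfrac12\ip{\eta I+h}v\Big],
\]
and $V(s_j,h)$ is a minimizer for a.e.\ $h$.

As $h\to0$, minimizers accumulate only at minimizers for $h=0$, by compactness and lower semicontinuity. By validity, $V(s_j,h)\preceq u_j+r(\eps)I$ on $B_\eps$, for some $r(\eps)\to0$. By Lemmas~\ref{lem:limit} and~\ref{lem:stab}, for each fixed $\eps$ and $h$ uniform on $B_\eps$,
\begin{equation}\label{eq:ach}
e_{\lfloor s_jd\rfloor}(h)\preceq u_j+r(\eps)I+o_P(1).
\end{equation}
By a diagonal argument, choose $\eps_{d,j}\to0$, with $\eps_{d,j}\ge\log n/\sqrt d$, so slowly that~\eqref{eq:ach} still holds. Piece $j$ is exactly such an extra observation, so Lemma~\ref{lem:pure} gives~\eqref{eq:ind}.

Since $R$ is continuous and increasing, \eqref{eq:ind} for $j=k$ and Lemma~\ref{lem:one} prove (b).

Together, (a) and (b) show that for $0<\eta_1<\eta<\eta_2$,
\[
R^*(\alpha,\eta_2)\le\liminf_d\OPT_d(\alpha,\eta)\le\limsup_d\OPT_d(\alpha,\eta)\le R^*(\alpha,\eta_1).
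\]
So $R^*(\alpha,\cdot)$ is monotone, and $\OPT_d$ converges to it at each of its points of continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
We omit $\eta=0$ from the notation. Every posterior is $1$-strongly log-concave. By (T3), its covariance has operator norm at most $1$, so it is pure.

\textbf{Upper Bound}: Repeat the preceding induction without pieces. In the first round $\bth=0$ and the target is $0$, so the round is passive. In later rounds the scores are nondegenerate because $u_1\prec I$. For $h\in B_\eps$, (T1) gives $\E|\hth_{t,h}-\hth_{t,0}|^2\le K\eps d$. Letting $\eps\to0$ in~\eqref{eq:ach} yields $e_{\lfloor s_jd\rfloor}(0)\preceq u_j+o_P(1)$, which gives~\eqref{eq:ind}. Hence the algorithm has the stated risk, and $\limsup_d\OPT_d(\alpha)\le R^*(\alpha)$.

\textbf{Lower Bound}: Let $\alpha'$ be as in the theorem, let $\beta=\alpha'-\alpha$, and let $\eps=\beta\lambda_{\min}(J_0)-L^2\alpha/k>0$. Take a limit of any learner as before, and the plan of Lemma~\ref{lem:plan} for $h\in B_\eps$. Insert a passive round $\beta\delta_0$ at the start, so that the matrices are $I,u_0,\dots,u_k$. The objectives of the new plan are $\psi^*$ and $\Phi_j+\beta R$ for $0\le j\le k$.

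Let $v$ minimize $\Phi_j+\beta R$. By Lemma~\ref{lem:HJ}, $R$ lies below its tangent at $v$. So $v$ also minimizes $\Phi_j+\frac12\ip{h'}\cdot$, where
\[
h'=\beta J(0;I,v)\succeq\beta J_0\succeq h+(L^2\alpha/k)I .
\]
Hence $v\preceq u_j$. Since $u_0\prec I$, the new plan is $0$-valid. By~\eqref{eq:risklb}, $\liminf_d\OPT_d(\alpha)\ge R^*_{k+1}(\alpha')$.

\textbf{Continuity}: Let $\alpha_1<\alpha_2$, and stop a learner with budget $m_2=\lfloor\alpha_2d\rfloor$ after $m_1=\lfloor\alpha_1d\rfloor$ labels. By (T3),
\[
\E|\hth_{m_2,0}-\hth_{m_1,0}|^2\le2\,\E\KL(\pi_{m_2,0}\|\pi_{m_1,0})\le2(m_2-m_1)\log|\cY| .
\]
Since $R$ is Lipschitz, Lemma~\ref{lem:one} shows that stopping raises the Bayes risk by at most $C\sqrt{\alpha_2-\alpha_1}+o(1)$. Combine this with the two bounds above, letting $k\to\infty$. For $\alpha_1<\alpha<\alpha_2$ we get
\[
R^*(\alpha_2)\le\liminf_d\OPT_d(\alpha)\le\limsup_d\OPT_d(\alpha)\le R^*(\alpha)
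\]
and
\[
R^*(\alpha)\le\liminf_d\OPT_d(\alpha_1)\le R^*(\alpha_2)+C\sqrt{\alpha_2-\alpha_1}.
\]
Letting $\alpha_1,\alpha_2\to\alpha$ shows that $\OPT_d(\alpha)\to R^*(\alpha)$. The lower bound then reads $R^*_{k+1}(\alpha')\le R^*(\alpha)$.
\end{proof}

\end{document}
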